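# Faster Exact Algorithms for Appointment Scheduling with Discrete Random Durations and for L-Convex Minimization

Claude

*Autonomous unpublished manuscript*

A fixed sequence of $n$ jobs with bounded integer random durations must be given appointment dates on one processor so as to minimize the expected underage and overage cost. Under a monotonicity condition on the cost rates, Begen and Queyranne solved this problem with $O(n^7\log h)$ expected cost evaluations, where $h$ is the horizon. For independent durations bounded by $\bar p_{\max}$ they obtained the time bound $O(n^9\bar p_{\max}^2\log\bar p_{\max})$. We improve both results by deterministic exact algorithms. For any joint distribution, and under a weaker condition on the rates, $O(n^2\log(nh))$ evaluations and $O(n^3\log^3(nh))$ further arithmetic operations suffice. For independent durations, $O(n^3\bar p_{\max}\log^5(n\bar p_{\max}))$ arithmetic operations suffice in total, and the rates may be any nonnegative numbers. The first bound extends to the minimization of any real-valued L-convex function on a domain of width $h$ given by explicit difference constraints. It saves a factor $n$ in evaluations over the fastest scaling algorithm combined with the fastest submodular minimization algorithm.

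*Key words*: appointment scheduling; discrete convexity; cutting planes; fast convolution

## 1. Introduction and motivation.

A hospital that books a day of surgeries must announce the starting times before it knows how long each surgery will take. If job $i$ ends before the next appointment, the room is idle at a cost of $u_i$ per time unit. If it ends later, the next patient waits at a cost of $o_i$ per time unit. Delays carry over from job to job, so the dates have to be optimized jointly.

Begen and Queyranne [3] showed that this can be done exactly in polynomial time when the durations are integer and the rates are *α-monotone*. This means that $u_i+\alpha_i$ is nonincreasing in $i$ for some numbers $0\le\alpha_i\le o_i$. They proved that the expected cost is then L-convex, and they minimized it by a scaling algorithm that solves a long sequence of submodular set function minimizations. Later work [9] uses the weaker condition

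$$u_{i+1}\le u_i+o_i\qquad(1\le i<n).\tag{1}$$

We show that the whole problem can be solved within the best bound known for a *single* submodular minimization, up to logarithmic factors in $n$ and the horizon $h$. Under (1), and for any joint distribution of bounded integer durations, we find an optimal schedule with $O(n^2\log(nh))$ evaluations of the expected cost and $O(n^3\log^3(nh))$ other arithmetic operations (Theorem 9.1).

For independent durations we go further. We replace the objective by an L-convex function that has the same minimum whether or not (1) holds, and we evaluate this function in nearly linear time. An optimal schedule for arbitrary nonnegative rates is then found with $O(n^3\bar p_{\max}\log^5(n\bar p_{\max}))$ arithmetic operations, where $\bar p_{\max}$ bounds the durations (Theorem 9.2). Both algorithms are deterministic, both allow an integer due date, and their operation counts do not depend on the values of the rates or probabilities.

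The table compares the bounds. Its middle row is explained in §2, and $\tilde O$ hides logarithmic factors.

| | Evaluations, any joint distribution | Operations, independent durations | Rates |
|---|---|---|---|
| Begen and Queyranne [3, Theorems 7.1, 7.3] | $O(n^7\log h)$ | $O(n^9\bar p_{\max}^2\log\bar p_{\max})$ | α-monotone |
| [8], [9], [12] and fast convolution combined | $O(n^3\log n\max\{1,\log\frac hn\})$ | $\tilde O(n^5\bar p_{\max})$ | (1) |
| This paper | $O(n^2\log(nh))$ | $\tilde O(n^3\bar p_{\max})$ | (1); any nonnegative rates under independence |

The main idea is geometric. Call a point generic if none of its coordinate differences is close to an integer. At such a point, the usual subgradient cut for an L-convex function retains a whole ball around each integer minimizer, and the radius of the ball does not depend on the function values. A cutting plane method that queries only generic points therefore cannot run for long. A generic query is available unless some coordinate difference of the minimizer is already determined, and in that case a variable can be eliminated.

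Section 2 reviews earlier work, §3 fixes the notation, and §4 collects basic properties of the objective. Section 5 studies generic points, and §6 uses them to minimize L-convex functions. For independent durations, §7 introduces the modified objective and §8 evaluates it. Section 9 assembles the scheduling algorithms, and §10 concludes.

## 2. Related literature.

Denton and Gupta [7] treat appointment scheduling as a two-stage stochastic linear program. The discrete model, the integrality of an optimal schedule, and L-convexity are due to Begen and Queyranne [3]. Begen et al. [4] replace the known distribution by samples. Ge et al. [9] extend the discrete theory to piecewise linear costs through its dual network flow structure. Schulz and Udwani [18], who study a robust model, review the cost assumptions in this literature and record the use of (1) in [9] and elsewhere.

Murota [15] is the standard reference on L-convexity. Kolmogorov and Shioura [12] minimize an L-convex function on a domain of width $h$ with $O(n\max\{1,\log(h/n)\})$ submodular minimizations, which Zambelli [20] reports as the best known bound. Ene and Nguyen [8] recently reduced one submodular minimization to $O(n^2\log n)$ evaluations. Their algorithm needs $\tilde O(n^3)$ other operations with randomization and $\tilde O(n^{\omega+1})$ without, where $\omega$ is the matrix multiplication exponent. Multiplying these bounds, and evaluating the objective by one fast convolution per job, gives the middle row of the table. The case $h=1$ of our Theorem 6.1 is submodular minimization, and there the evaluation bound is that of [8]. Our contribution concerns general $h$.

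Cutting plane methods can also be applied directly to the convex extension of the objective [11, 13]. An exact answer then costs $\tilde O(n^2)$ evaluations per bit of precision in the function values. With independent durations, the common denominator of these values is a product of $n$ denominators, so this approach again leads to a bound of order at least $n^3$. Jiang [10] removes the dependence on the values for convex functions with integer minimizers. He needs $O(n\log(nh))$ subgradients if exponential time is allowed, but nearly $n^2$ subgradients in polynomial time. In our setting a subgradient costs about $n$ evaluations.

We borrow several ideas. The cut in §5 is the gradient of the Lovász extension [14, 15], and what we add is its margin at generic points. The pairwise merging in §5 is in the spirit of Ružić's deterministic hashing [16]. Reducing the dimension without restarting a cutting plane method is the strategy of [8, 10]. Cutting plane methods with about $n^2$ operations per step are known [11, 13, 22]. We give a short one in full because we must control the query points. Its determinant argument follows Atkinson and Vaidya [2], and its halving step resembles Chubanov's rescaling [6].

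Section 7 relaxes the start times, as the linear programs in [7, 9] do, but without foresight. It then uses the base-stock argument of inventory theory and the preservation of submodularity under minimization (Topkis [19], Zipkin [21]). Section 8 combines the half-gcd recursion (Schönhage [17]) with fast convolution away from a boundary, as used by Ahmad et al. [1] for option pricing.

## 3. Assumptions and notation.

Jobs $1,\dots,n$, with $n\ge2$, are processed in this order and are followed by a dummy job $n+1$. The duration $p_i$ is a random integer between $0$ and a known integer $\bar p_i$, and $\bar p_{\max}=\max_i\bar p_i\ge1$. The rates $u_i,o_i$ are nonnegative. An appointment vector $\mathbf A\in\mathbb R^{n+1}$ determines start and completion dates by

$$S_1=A_1,\qquad C_i=S_i+p_i,\qquad S_{i+1}=\max\{A_{i+1},C_i\}.$$

Writing $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, the objective is

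$$F(\mathbf A)=\mathrm E\sum_{i=1}^n\big(o_i(C_i-A_{i+1})^++u_i(A_{i+1}-C_i)^+\big).$$

A vector is *feasible* if $A_1=0$. In the version with a due date we also require $A_{n+1}=D$, for a given integer $0\le D\le\sum_i\bar p_i$. Without a due date, $A_{n+1}$ is free and we read $D$ as $0$ in all formulas. Put

$$h=D+\sum_{i=1}^n\bar p_i,\qquad N=\sum_{i=1}^n(\bar p_i+1).$$

Independent durations are given, as in [3], by the $N$ probabilities $\mathrm{Prob}\{p_i=k\}$. Note that $h\le2N$ and $n\le N\le2n\bar p_{\max}$.

An *operation* is an addition, subtraction, multiplication, division, comparison, or rounding to an integer. We write $e_i$ for a unit vector, $\mathbf 1$ for the all-ones vector, and $\vee,\wedge$ for the componentwise maximum and minimum. For a positive definite matrix $G$, let $\|v\|_G=(v^{\mathsf T}Gv)^{1/2}$. Such norms will only be compared with rational numbers, so no square roots are computed.

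**Definition 3.1.** A *difference set* is a nonempty set

$$\mathcal X=\{z\in\mathbb Z^q: z_i-z_j\le\gamma_{ij}\text{ for all }i\ne j\}$$

with given integers $\gamma_{ij}$. It has *width* $h$ if all $|\gamma_{ij}|\le h$. It is closed under $\vee$, $\wedge$ and addition of $\pm\mathbf 1$. A real function $f$ on $\mathcal X$, or on $\mathbb Z^q$, is *L-convex* if for all $z,z'$ in its domain

$$f(z)+f(z')\ge f(z\vee z')+f(z\wedge z')\quad\text{and}\quad f(z+\mathbf 1)=f(z).$$

The usual definition [15] allows $f(z+\mathbf 1)-f(z)$ to be any constant, but a minimizer exists only if that constant is zero.

## 4. Basic properties.

The results of this section are essentially known [3, 9]. We prove them in the form that we need. Set $o_0=u_0=u_{n+1}=0$ and

$$c_i=o_{i-1}+u_{i-1}-u_i\qquad(1\le i\le n+1).$$

The tardiness of job $i$ is $S_{i+1}-A_{i+1}$, and its earliness is $S_{i+1}-S_i-p_i$. Hence

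$$F(\mathbf A)=\sum_{i=1}^{n+1}c_i\,\mathrm ES_i-\sum_{i=1}^no_iA_{i+1}-\sum_{i=1}^nu_i\,\mathrm Ep_i,\qquad S_i=\max_{j\le i}\Big\{A_j+\sum_{k=j}^{i-1}p_k\Big\}.\tag{2}$$

**Lemma 4.1 (L-Convexity).** *If (1) holds, then $F$ is L-convex on $\mathbb Z^{n+1}$.*

*Proof.* Adding $\mathbf 1$ to $\mathbf A$ changes no tardiness or earliness. By (2), $S_i(\mathbf A\vee\mathbf A')=\max\{S_i(\mathbf A),S_i(\mathbf A')\}$ and $S_i(\mathbf A\wedge\mathbf A')\le\min\{S_i(\mathbf A),S_i(\mathbf A')\}$, so $S_i$ is submodular. Finally, $S_1$ is linear, and $c_i\ge0$ for $i\ge2$. □

Let $\mathcal X_0$ consist of the vectors in $\mathbb Z^{n+1}$ with

$$A_1\le A_2\le\dots\le A_n\le A_1+h,\qquad A_1\le A_{n+1}\le A_1+h,$$

and with $A_{n+1}-A_1=D$ if there is a due date. This is a difference set of width $h$.

**Lemma 4.2 (Integer Optimal Vector).** *For all nonnegative rates and every joint distribution, some optimal appointment vector lies in $\mathcal X_0$.*

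*Proof.* Only finitely many vectors of $\mathcal X_0$ are feasible. It therefore suffices to move any feasible $\mathbf A$ into $\mathcal X_0$, keeping it feasible and not raising its cost.

Let $\theta$ be uniform on $[0,1)$. The vector $\lfloor\mathbf A+\theta\mathbf 1\rfloor$ is feasible, and its start dates are $\lfloor S_i+\theta\rfloor$ because the durations are integer. By (2) its average cost is $F(\mathbf A)$. So we may assume that $\mathbf A$ is integer.

Put $\bar A_i=D+\sum_{j<i}\bar p_j$, and suppose that $i$ is the first index with $A_i>\bar A_i$. Then $i\ge2$, and $i\le n$ if there is a due date. Also $C_{i-1}\le\bar A_i\le A_i-1$. Subtract one from all $A_j$ with $j\ge i$, except from a due date. The earliness of job $i-1$ decreases, and its tardiness stays zero. All later completion dates decrease by one. No other cost changes, except that of job $n$ when there is a due date. In that case $C_n\ge A_i\ge D+1$ before the change, so this cost does not increase. After finitely many such steps $\mathbf A\le\bar{\mathbf A}$.

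Finally, replace $A_i$ by $\max_{j\le i}A_j$ for $i\le n$, and $A_{n+1}$ by $A_{n+1}^+$. The start dates are unchanged, so by (2) the cost does not increase. □

**Remark 4.1.** The term $D$ in $\bar A_i$, which is absent from [3, Corollary 8.1(iii)], is needed. Take $n=2$, $p_1=0$, $p_2$ uniform on $\{0,1\}$, $D=1$, $u_1=o_2=0$ and $o_1=u_2=1$. Then $A_2=1$ costs $0$, while $A_2=0$ costs $1/2$.

## 5. Cuts at generic points.

This section and the next concern an arbitrary L-convex function of $q\ge2$ variables. We first show why generic points are useful, and then how to find one.

**Definition 5.1.** Let $\delta>0$. A real vector $y$ is *$\delta$-generic* if $y_i-y_j$ has distance at least $\delta$ from $\mathbb Z$ for all $i\ne j$.

**Lemma 5.1 (Margin).** *Let $f$ be L-convex on a difference set $\mathcal X\subseteq\mathbb Z^q$, and let $y\in\mathbb R^q$ be $\delta$-generic. With at most $q$ evaluations of $f$ and $O(q^2)$ operations, we can find either a minimizer of $f$ or a vector $g$ with $\|g\|_\infty=1$ such that*

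$$g\cdot(z^*-y)\ge\delta\quad\text{for every minimizer }z^*\text{ of }f.$$

*Proof.* If $y_i-y_j>\gamma_{ij}$ for some $i\ne j$, then $y_i-y_j\ge\gamma_{ij}+\delta$, and $g=e_j-e_i$ will do.

Otherwise $z^\theta=\lfloor y+\theta\mathbf 1\rfloor$ lies in $\mathcal X$ for all real $\theta$. As $\theta$ increases, coordinate $i$ jumps by one whenever $y_i+\theta\in\mathbb Z$, and no two coordinates jump together. Let $-g_i$ be the change of $f(z^\theta)$ at a jump of coordinate $i$. Since $f(z+\mathbf 1)=f(z)$, this change is the same at all such jumps, $\sum_ig_i=0$, and $q$ evaluations determine $g$.

Fix a minimizer $z^*$, and put $w=z^*-y$ and $v^\theta=z^\theta\wedge z^*$. The path $v^\theta$ shares a jump of coordinate $i$ at $\theta$ exactly when $\theta\le w_i$. Let $v\le z$ be the points of the two paths just before a shared jump. Then $v_i=z_i$, and submodularity applied to $v+e_i$ and $z$ gives

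$$f(v+e_i)-f(v)\ge f(z+e_i)-f(z)=-g_i.\tag{3}$$

Suppose that $g=0$. Then $f(z^\theta)$ is constant, and $f(v^\theta)$ is nondecreasing by (3). We have $v^\theta=z^\theta$ for very negative $\theta$ and $v^\theta=z^*$ for large $\theta$. Thus $f(z^0)\le f(z^*)$, and $z^0$ is a minimizer.

Now let $g\ne0$ and $\tau\in\mathbb R$. Coordinate $i$ of $z^\theta$ jumps once in $(\tau,\tau+1]$, at the least number above $\tau$ that is congruent to $w_i$ modulo one. This jump is shared exactly when $w_i>\tau$. Summing (3) gives

$$\sum_{i:\,w_i>\tau}g_i\ \ge\ f(v^\tau)-f(v^{\tau+1}).$$

For every $z\in\mathcal X$ we have $f(z\wedge z^*)\le f(z)+f(z^*)-f(z\vee z^*)\le f(z)$. Since $v^{\tau+1}=(v^\tau+\mathbf 1)\wedge z^*$, it follows that $f(v^{\tau+1})\le f(v^\tau+\mathbf 1)=f(v^\tau)$. So the displayed sum is nonnegative.

Renumber the coordinates so that $w_1>\dots>w_q$. Consecutive values differ by at least $\delta$, because $z^*$ is integer and $y$ is generic. We have shown that the partial sums $s_k=g_1+\dots+g_k$ are nonnegative, and $s_0=s_q=0$. Therefore

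$$g\cdot w=\sum_{k=1}^{q-1}(w_k-w_{k+1})s_k\ \ge\ \delta\max_ks_k\ \ge\ \delta\|g\|_\infty.$$

We return $g/\|g\|_\infty$. □

We will need a generic point in an ellipsoid that is not too thin in any direction $e_i-e_j$. The next lemma combines two directions, each of which separates some pairs of coordinates, into one that separates all these pairs.

**Lemma 5.2 (Merging).** *Let $\kappa>0$. For each $e$ in a finite nonempty set $E$, let numbers $\alpha_e,\beta_e$ and a weight $w_e\ge1$ satisfy $\max\{|\alpha_e|,|\beta_e|\}\ge\kappa w_e^{-3}$. Put $W=\sum_ew_e$. With $O(|E|\log(2W))$ operations we can find $\tau\in[0,1]$ and weights $w'_e\ge1$ such that $\sum_ew'_e\le8W$ and*

$$|(1-\tau)\alpha_e+\tau\beta_e|\ge\kappa(w'_e)^{-3}\quad\text{for all }e\in E.$$

*Proof.* Let $\tau_e$ minimize $|(1-\tau)\alpha_e+\tau\beta_e|$ over $[0,1]$. For all $\tau\in[0,1]$,

$$|(1-\tau)\alpha_e+\tau\beta_e|\ge|\tau-\tau_e|\max\{|\alpha_e|,|\beta_e|\}.\tag{4}$$

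Indeed, if $\alpha_e\beta_e\le0$, the affine function vanishes at $\tau_e$ and has slope $\pm(|\alpha_e|+|\beta_e|)$. Otherwise we may assume by symmetry that $0<\alpha_e\le\beta_e$ and take $\tau_e=0$, and the left side is at least $\tau\beta_e$.

Start with $J_0=[0,1]$ and $E_0=E$. While $E_k$ is nonempty, split it into two parts according to whether $\tau_e$ is at most, or greater than, the midpoint of $J_k$. Let $E_{k+1}$ be the part of smaller weight, breaking a tie arbitrarily. Let $J_{k+1}$ be the outer third of $J_k$ on the side of that part. The weight of $E_k$ is at most $2^{-k}W$, so there are $O(\log(2W))$ rounds. Let $\tau$ be an endpoint of the last interval.

If $e\in E_k\setminus E_{k+1}$, then $|\tau-\tau_e|\ge3^{-k}/6$. Put $w'_e=2(3/2)^kw_e$. Since $(2(3/2)^k)^3\ge6\cdot3^k$, inequality (4) gives the required bound. Also $\sum_ew'_e\le2W\sum_{k\ge0}(3/4)^k=8W$. □

For $R\subseteq\{1,\dots,q\}$, let $y_R$ denote the restriction of $y$ to the coordinates in $R$.

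**Lemma 5.3 (Generic Point).** *Let a positive definite $q\times q$ matrix $G$, a point $x\in\mathbb R^q$, and a set $R$ of at least two coordinates be given. Suppose that $0<\sigma\le1$, $K\ge q$, and*

$$\sigma\le\|e_i-e_j\|_G\le K\quad\text{for all distinct }i,j\in R.$$

*Put $\delta=\sigma^2K^{-47}$. With $O(q^2\log^2(K/\sigma))$ operations we can find $y$ such that $\|y-x\|_{G^{-1}}\le1$ and $y_R$ is $\delta$-generic.*

*Proof.* We first choose a direction. Put $\kappa=\sigma^2/K$. For $I,J\subseteq R$ we construct a vector $\xi$ supported on $I\cup J$ and weights $w_{ij}\ge1$ such that

$$\|\xi\|_G\le1,\qquad|(e_i-e_j)^{\mathsf T}G\xi|\ge\kappa w_{ij}^{-3}\quad(i\in I,\ j\in J,\ i\ne j).$$

For $I=\{i\}$ and $J=\{j\}$, take $\xi=(e_i-e_j)/K$, with weight one if $i\ne j$. Otherwise split the larger of $I,J$ as evenly as possible and solve the two subproblems, obtaining $\xi'$ and $\xi''$. Each pair $(i,j)$ has a weight from exactly one of them. Apply Lemma 5.2 to the numbers $(e_i-e_j)^{\mathsf T}G\xi'$ and $(e_i-e_j)^{\mathsf T}G\xi''$, and take $\xi=(1-\tau)\xi'+\tau\xi''$.

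Start this recursion at $I=J=R$. Its depth is at most $2\lceil\log_2q\rceil$, so the total weight never exceeds $q^2(2q)^6\le q^{14}$. The sizes of $I$ and $J$ stay within a factor three of each other. Only the submatrix of $G$ indexed by $I\cup J$ is used, so a merge takes $O(|I||J|\log q)$ operations. The total is $O(q^2\log^2q)$.

The resulting direction $d=G\xi$ satisfies $\|d\|_{G^{-1}}\le1$ and

$$\varepsilon:=\sigma^2K^{-43}\le|d_i-d_j|\le K\quad\text{for all distinct }i,j\in R,$$

where the upper bound is the Cauchy–Schwarz inequality.

We next choose $y=x+\tau d$ with $\tau\in[0,1]$. Call a pair $\{i,j\}\subseteq R$ *bad* at $\tau$ if $y_i-y_j$ has distance less than $2\delta$ from $\mathbb Z$. As $\tau$ varies, this difference sweeps an interval of length $|d_i-d_j|$. So the pair is bad on a set of measure at most

$$4\delta\,\frac{|d_i-d_j|+1}{|d_i-d_j|}\le\frac{8\delta}{\varepsilon}=8K^{-4}.$$

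There are fewer than $q^2/2$ pairs, so the average number of bad pairs over $[0,1]$ is less than one.

Bisect the interval repeatedly, always keeping a half on which this average is less than one. By periodicity, the contribution of one pair to an average takes $O(1)$ operations to compute. After $\lceil\log_2(K/\delta)\rceil$ bisections the interval has length at most $\delta/K$, and it contains a point with no bad pair. Each difference varies by at most $\delta$ on this interval, so either endpoint gives a $\delta$-generic $y_R$. □

## 6. L-convex minimization.

Let $f$ be L-convex on a difference set $\mathcal X\subseteq\mathbb Z^q$ of integer width $h\ge1$. The set is finite up to translation by $\mathbf 1$. For the analysis, fix a minimizer $z^*$ with $z^*_1=0$. Put

$$K=qh,\qquad\lambda=\frac1{qh^2},\qquad\text{so that}\quad\lambda\|z^*\|_2^2\le1.$$

The algorithm keeps a set $R$ of free coordinates. For each $i\notin R$ it keeps an equation $z_i=z_j+k$, with $j\in R$ and $k\in\mathbb Z$, that $z^*$ satisfies. Substituting these equations in $f$ and in the constraints gives an L-convex function $f_R$ on a difference set in $\mathbb Z^R$. The point $z^*_R$ minimizes $f_R$, and every minimizer of $f_R$ yields one of $f$.

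At the start of iteration $t=0,1,\dots$ the algorithm also has $t$ *rows* $(a_s,b_s)\in\mathbb R^q\times\mathbb R$. They define

$$\Phi(z)=\lambda\|z\|_2^2+\sum_s(b_s-a_s\cdot z)^2,\qquad H=\lambda I+\sum_sa_sa_s^{\mathsf T},\qquad G=H^{-1}.$$

The *center* $x$ is the minimizer of $\Phi$, and the *residuals* are $r_s=b_s-a_s\cdot x$. The center is characterized by

$$\lambda x=\sum_sr_sa_s,\tag{5}$$

and $\Phi(z)=\Phi(x)+\|z-x\|_H^2$ for all $z$. Initially $R=\{1,\dots,q\}$ and $x=0$. Iteration $t$ uses $\sigma=1/(4t+4)$ and $\delta=\sigma^2K^{-47}$, and has five steps.

1. **Eliminate.** While there are distinct $i,j\in R$ with $\|e_i-e_j\|_G<\sigma$, let $k$ be the integer nearest to $x_i-x_j$. Record $z_i=z_j+k$, substitute it in the earlier equations, and remove $i$ from $R$. If $|R|=1$, return an integer solution of the equations.

2. **Query.** Find $y$ by Lemma 5.3, and apply Lemma 5.1 to $f_R$ and $y_R$. If this gives a minimizer, return the corresponding minimizer of $f$. Otherwise extend $g$ by zeros to $\mathbb R^q$.

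3. **Normalize.** Round each entry of $g$ toward zero to a multiple of $\delta/(2K(2t+3))$. Multiply the result by a power of two to obtain a vector $a$ with $1/40<\|a\|_G\le1/20$.

4. **Insert.** Put $x'=x+Ga$ and add the row $(a,\,1+a\cdot x')$. Replace $x$ by $x'$, and update $G$ and the residuals.

5. **Halve.** Replace each row with $r_s<1/4$ by $(a_s/2,\ 2r_s+a_s\cdot x/2)$, and update $G$ and $r_s$.

Lemma 5.3 applies in Step 2 because $\|e_i-e_j\|_G\le\sqrt{2/\lambda}\le K$. The mesh in Step 3 is the reciprocal of an integer, so the rounded vector still has maximum norm one.

Write $\ell_s=b_s-a_s\cdot z^*$. We call a state with $t$ rows *valid* if the recorded equations hold for $z^*$, equation (5) holds, and

- every $r_s$ is at least $1/4$;
- every $\ell_s$ is at most $1.06$, and at most $0.91$ if row $s$ has ever been halved;
- $\Phi(x)\ge t$.

The initial state is valid. The next lemma says what a valid state tells us about $z^*$.

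**Lemma 6.1 (Localization).** *In a valid state with $t$ rows, $\|z^*-x\|_H\le2t+2$, and at least $t/2-4$ rows have never been halved.*

*Proof.* Let $\Gamma=\lambda\|z^*\|_2^2+\sum_s(\ell_s^+)^2\le1+2t$. Using (5) twice,

$$\Phi(x)=\sum_sr_sb_s=\sum_sr_s\ell_s+\lambda x\cdot z^*.$$

By the Cauchy–Schwarz inequality,

$$0\le\sum_sr_s\ell_s^-=\sum_sr_s\ell_s^++\lambda x\cdot z^*-\Phi(x)\le\sqrt{\Phi(x)\Gamma}-\Phi(x)\le\Gamma/4.$$

Hence $\Phi(x)\le\Gamma$, and $\sum_s\ell_s^-\le\Gamma$ because $r_s\ge1/4$. The first claim follows from

$$\|z^*-x\|_H^2\le\Phi(z^*)=\Gamma+\sum_s(\ell_s^-)^2\le\Gamma+\Gamma^2\le(2t+2)^2.$$

If $k$ rows have never been halved, then $t\le\Phi(x)\le\Gamma\le1+1.06^2k+0.91^2(t-k)$. This implies $k\ge t/2-4$. □

**Lemma 6.2 (One Iteration).** *Started from a valid state, iteration $t$ either returns a minimizer of $f$ or ends in a valid state. In the second case the inserted vector satisfies*

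$$\frac1{40K}\le\|a\|_\infty\le16(t+1)^3K^{47}.$$

*Proof.* In Step 1, Lemma 6.1 gives $|(z_i^*-z_j^*)-(x_i-x_j)|<(2t+2)\sigma=1/2$. So $z^*$ satisfies the new equation. Consequently any point returned in Step 1 or 2 is a minimizer.

Suppose that the iteration continues. We have $\|z^*-y\|_H\le2t+3$, and so $\|z^*-y\|_1\le\sqrt{q/\lambda}\,(2t+3)=K(2t+3)$. The rounding in Step 3 therefore loses at most half of the margin in Lemma 5.1, and

$$\frac\delta2\|a\|_\infty\le a\cdot(z^*-y)\le\|a\|_G\|z^*-y\|_H\le\frac{2t+3}{20}.\tag{6}$$

This gives the upper bound on $\|a\|_\infty$. The lower bound follows from $\|a\|_G\le K\|a\|_\infty$.

Consider Step 4, with $x,H,G$ denoting their values before the step. The old residuals become $r'_s=r_s-a_s^{\mathsf T}Ga$, and the new residual is one. Since $\lambda x'-\sum_{s\le t}r'_sa_s=H(x'-x)=a$, equation (5) holds at $x'$. The minimum of $\Phi$ rises by $1+\|a\|_G^2$. From $H\succeq a_sa_s^{\mathsf T}$ we get $\|a_s\|_G\le1$, so $r'_s\ge1/4-1/20=1/5$. By (6), the new row has

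$$\ell=1+\|a\|_G^2+a\cdot(x-y)-a\cdot(z^*-y)\le1+\tfrac1{400}+\tfrac1{20}<1.06.$$

A halving in Step 5 doubles $r_s$ and preserves $r_sa_s$. So (5) is preserved, the center does not move, and the minimum of $\Phi$ does not decrease. The new residual is at least $2/5$. In terms of the values just before the halving, the new value of $\ell_s$ is

$$2r_s+\tfrac12(\ell_s-r_s)=\tfrac12\ell_s+\tfrac32r_s\le0.53+0.375<0.91.\qquad\square$$

The bound on $\|a\|_\infty$ does not involve the values of $f$. It limits the growth of a determinant, and with it the number of iterations.

**Lemma 6.3 (Number of Iterations).** *The algorithm stops after $O(q\log K)$ iterations.*

*Proof.* Suppose that iteration $t\ge1$ is reached. Let $v_1,\dots,v_k$ be the vectors of the rows that have never been halved, in order of insertion. Put $H_j=\lambda I+\sum_{i\le j}v_iv_i^{\mathsf T}$. When $v_j$ was inserted, the matrix $H$ satisfied $H\succeq H_{j-1}$. Therefore

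$$\frac{\det H_j}{\det H_{j-1}}=1+v_j^{\mathsf T}H_{j-1}^{-1}v_j\ge1+\frac1{1600}.$$

By Lemmas 6.1 and 6.2 and the inequality $\det H_k\le(\operatorname{tr}H_k/q)^q$,

$$\Big(1+\frac1{1600}\Big)^{t/2-4}\le\frac{\det H_k}{\lambda^q}\le\Big(1+\frac{t\,(16t^3K^{47})^2}{\lambda}\Big)^q.$$

Thus $t=O(q\log(Kt))$. As $q\le K$, this gives $t=O(q\log K)$. □

**Theorem 6.1 (L-Convex Minimization).** *Let $f$ be an L-convex function on a given difference set in $\mathbb Z^q$ of width $h\ge1$. A minimizer of $f$ can be found deterministically with $O(q^2\log(qh))$ evaluations of $f$ and $O(q^3\log^3(qh))$ other operations. If $f$ has rational values, all numbers used have length polynomial in $q$, $\log h$ and the length of these values.*

*Proof.* Correctness follows from Lemma 6.2. Let $T=O(q\log K)$ bound the number of iterations. Each iteration makes at most $q$ evaluations.

Apart from the halvings, an iteration takes $O(q^2\log^2K)$ operations. Step 1 needs one pass over the pairs. Step 2 is covered by Lemmas 5.1 and 5.3. The exponent in Step 3 is $O(\log K)$ in absolute value by Lemma 6.2. Step 4 needs one rank-one update of $G$, costing $O(q^2)$, and $O(Tq)$ operations for the residuals.

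A halving also needs one rank-one update. Suppose that a halving leaves $\|a_s\|_2\le\sqrt\lambda/T$. Each later insertion then changes $r_s$ by at most $1/(20T)$. Since $r_s\ge2/5$ after the halving, the row is never halved again. By Lemma 6.2, each row is therefore halved $O(\log K)$ times. All halvings together cost $O(q^3\log^2K)$ operations.

It remains to bound the lengths. The values of $f$ are used only to form $g$, which is then rounded. The entries of every $a_s$ thus have length $O(\log K)$, and $G$ always has polynomial length. The coordinates of $x$ and the residuals are sums of $O(T)$ terms of polynomial length. Lemma 5.3 forms $y$ from $x$ and the columns of $G$ with coefficients of polynomial length. □

**Remark 6.1.** An $L^\natural$-convex function $\varphi$ on $\{0,\dots,h\}^n$ corresponds to the L-convex function $(z_0,z)\mapsto\varphi(z-z_0\mathbf 1)$; see [15]. So Theorem 6.1 applies to it with $q=n+1$. The theorem needs the inequalities that describe the domain, whereas the algorithm of [12] needs only a point of the domain.

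## 7. Independent durations with arbitrary cost rates.

In this section and the next, the durations are independent and the rates are any nonnegative numbers. The function $F$ need not be submodular [3, Remark 6.1]. We restore submodularity by allowing the processor to postpone a job that is ready, without knowing the future durations.

For $\mathbf A\in\mathbb Z^{n+1}$, define functions on $\mathbb Z$ by $W_{n+1}(s)=c_{n+1}s$ and

$$\begin{aligned}V_i(t)&=\min\{W_i(s):s\in\mathbb Z,\ s\ge t,\ s\ge A_i\}&&(2\le i\le n+1),\\ W_i(s)&=c_is+\mathrm EV_{i+1}(s+p_i)&&(1\le i\le n).\end{aligned}$$

The modified objective is

$$\tilde F(\mathbf A)=W_1(A_1)-\sum_{i=1}^no_iA_{i+1}-\sum_{i=1}^nu_i\,\mathrm Ep_i.$$

Write $\Delta W(s)=W(s+1)-W(s)$, let $[\,\cdot\,]$ be the indicator of a statement, and put

$$m_i=\sum_{j=i}^{n+1}c_j=u_{i-1}+\sum_{j=i-1}^no_j\ge0.$$

**Lemma 7.1 (Thresholds).** *Each $\Delta W_i$ is nondecreasing and equals $m_i$ for $s\ge\max_jA_j$. For $i\ge2$, let $B_i$ be the least integer $s\ge A_i$ with $\Delta W_i(s)\ge0$. Then $B_i\le\max_jA_j$, the minimum defining $V_i$ is attained, and*

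$$V_i(t)=W_i(\max\{t,B_i\}),\qquad\Delta V_i(t)=[t\ge A_i]\,(\Delta W_i(t))^+.\tag{7}$$

*Proof.* The first claim holds for $i=n+1$. Suppose that it holds for some $i\ge2$. Since $m_i\ge0$, the threshold $B_i$ exists and is at most $\max_jA_j$. The function $W_i$ decreases from $A_i$ to $B_i$ and is nondecreasing afterwards, which gives (7). Hence $\Delta V_i$ is nondecreasing and equals $m_i$ from $\max_jA_j$ on. The claim for $i-1$ follows from $\Delta W_{i-1}(s)=c_{i-1}+\mathrm E\,\Delta V_i(s+p_{i-1})$. □

The best postponement is thus to a fixed date $B_i$, which can itself be announced as the appointment date. Put $B_1=A_1$ and $\mathbf B=(B_1,\dots,B_{n+1})$. Since $c_{n+1}\ge0$, we have $B_{n+1}=A_{n+1}$. So $\mathbf B$ is feasible whenever $\mathbf A$ is, with or without a due date.

**Proposition 7.1 (Exact Relaxation).** *For independent durations and nonnegative rates, $\tilde F$ is L-convex on $\mathbb Z^{n+1}$, and*

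$$F(\mathbf B)\le\tilde F(\mathbf A)\le F(\mathbf A)\quad\text{for all }\mathbf A\in\mathbb Z^{n+1}.$$

*If (1) holds, then $\tilde F=F$.*

*Proof.* We show by backward induction that $W_i$ is submodular in $(s,\mathbf A)$. This is clear for $W_{n+1}$. Suppose that $s$ and $s'$ attain $V_i$ at $(t,\mathbf A)$ and $(t',\mathbf A')$. Then $s\vee s'$ is admissible at the componentwise maximum of these two points, and $s\wedge s'$ at their minimum. So $V_i$ inherits submodularity from $W_i$. Translation, expectation and addition of a linear function preserve it, so $W_{i-1}$ is submodular too. Setting $s=A_1$ shows that $\tilde F$ is submodular.

The same induction shows that adding one to $s$ and to every $A_j$ raises $W_i$ by $m_i$. Since $m_1=\sum_io_i$, we get $\tilde F(\mathbf A+\mathbf 1)=\tilde F(\mathbf A)$.

Let $S_i$ be the start dates under any fixed integer appointment vector. As $S_i$ is independent of $p_i$,

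$$\mathrm EW_i(S_i)=c_i\,\mathrm ES_i+\mathrm EV_{i+1}(S_i+p_i).$$

Under $\mathbf A$ we have $V_{i+1}(S_i+p_i)\le W_{i+1}(S_{i+1})$. Hence $W_1(A_1)\le\sum_ic_i\,\mathrm ES_i$, and (2) gives $\tilde F(\mathbf A)\le F(\mathbf A)$. For the start dates under $\mathbf B$, and the same functions $V_i,W_i$, these inequalities are equalities by (7). Then (2) gives

$$\tilde F(\mathbf A)=F(\mathbf B)+\sum_{i=1}^no_i(B_{i+1}-A_{i+1})\ge F(\mathbf B).$$

Under (1), $\Delta W_i\ge c_i\ge0$ for all $i\ge2$, so $\mathbf B=\mathbf A$. □

## 8. Evaluation in nearly linear time.

Put $\Psi_i=\Delta V_i$. By Lemma 7.1 these functions are nondecreasing, $\Psi_{n+1}(s)=c_{n+1}[s\ge A_{n+1}]$, and

$$\Psi_i(s)=[s\ge A_i]\,\big(c_i+\mathrm E\Psi_{i+1}(s+p_i)\big)^+\qquad(2\le i\le n).\tag{8}$$

A table of all their values over the horizon has about $nh$ entries. We compute $\Psi_2$ without forming this table. Let $\mathsf M(w)$ denote the bound $O(w\log w\log\log w)$ on the number of operations needed to multiply two polynomials of degree at most $w$ [5].

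The basic tool is a procedure for the following *instructions* on a polynomial $Q(\zeta)$.

- *Multiply* $Q$ by a polynomial given by $d+1$ coefficients. This has weight $d+1$.
- *Add* a constant to $Q$. This has weight one.
- *Pop*: report $Q(0)$ and replace $Q$ by $(Q-Q(0))/\zeta$. This has weight one.

Each instruction may be chosen after seeing all earlier reports.

**Lemma 8.1.** *Suppose that $Q$ initially has degree less than $w$. A sequence of instructions of total weight at most $w$ can be executed, and the final polynomial computed, with $O(\mathsf M(w)\log w)$ operations.*

*Proof.* Instructions of total weight at most $w$ turn $Q$ into $(XQ+Y)/\zeta^k$, where $k\le w$ is the number of pops and $X,Y$ have degree at most $w$. Indeed, a multiplication multiplies both $X$ and $Y$, an addition changes $Y$ by a constant multiple of $\zeta^k$, and a pop does the same and then increases $k$. The reports, and so the triple $(X,Y,k)$, depend only on $Q\bmod\zeta^w$. Two consecutive triples compose to $(X_2X_1,\ X_2Y_1+\zeta^{k_1}Y_2,\ k_1+k_2)$.

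We describe a recursive procedure that receives a budget $w$ and $Q\bmod\zeta^w$. It executes as many of the coming instructions as the budget allows, and returns their triple. With budget zero it returns $(1,0,0)$.

Otherwise it first calls itself with budget $\lfloor w/2\rfloor$. From the triple $(X_1,Y_1,k_1)$ returned, it computes the current polynomial modulo $\zeta^{w-k_1}$. If there is no next instruction, or that instruction would exceed the budget $w$, the procedure returns. If not, it executes that instruction directly. More than $\lfloor w/2\rfloor$ weight has now been used, so the remaining budget $w'$ is at most $w/2$. The current polynomial is known modulo $\zeta^{w'}$, since each pop has used one unit of weight. A second call with budget $w'$ completes the work, and the triples are composed.

The cost satisfies $T(w)\le2T(\lfloor w/2\rfloor)+O(\mathsf M(w))$, which gives the bound. One more multiplication yields the final polynomial. □

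We apply this to (8) without its indicators. For $i<j$, put $P(i,j)=\sum_{k=i}^{j-1}(\bar p_k+1)$. Intervals below are intervals of integers.

**Lemma 8.2.** *Let $P=P(i,j)$, and let $\psi$ be a nondecreasing function given on $[a,b+P]$, where $a\le b$. Apply the maps*

$$\psi\mapsto\big(c_k+\mathrm E\psi(\cdot+p_k)\big)^+\qquad\text{for }k=j-1,\dots,i.$$

*The result on $[a,b]$ can be computed with $O(\mathsf M(w)\log w)$ operations, where $w=b-a+1+P$.*

*Proof.* Extend $\psi$ by the value $\psi(b+P)$ to the right. This does not affect the result on $[a,b]$. All iterates are then nondecreasing on $[a,\infty)$ and constant on $[b+P,\infty)$.

A triple $(v,t,Q)$ represents the function that equals $v$ up to position $t$, and whose increment from $t+r$ to $t+r+1$ is the coefficient of $\zeta^r$ in $Q$. We keep a triple whose function agrees with the current iterate on $[a,\infty)$, starting with $t=a$. To *advance* is to pop, add the reported value to $v$, and increase $t$ by one. This preserves the represented function from the new position $t$ on.

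To apply map $k$, multiply $Q$ by the polynomial $\mathrm E\,\zeta^{\bar p_k-p_k}$, subtract $\bar p_k$ from $t$, and add $c_k$ to $v$. Then advance while $t<a$. The triple now represents $\chi=c_k+\mathrm E\psi(\cdot+p_k)$ on $[a,\infty)$.

If $v\ge0$, then $\chi^+=\chi$ and nothing more is needed. Otherwise advance while $v<0$ and $t<b+P$. Throughout, $v=\chi(t)$. There are two outcomes.

- If still $v<0$, then $t=b+P$, so $Q=0$ and $\chi^+=0$. Set $v=0$.
- Otherwise $\chi(t-1)<0\le\chi(t)=v$. The triple $(0,\ t-1,\ \zeta Q+v)$ represents $\chi^+$, and one multiplication and one addition produce it.

Over all maps, $t$ decreases by at most $P$ in total and never exceeds $b+P$. So there are at most $b-a+2P$ pops, and the instructions have total weight $O(w)$. Lemma 8.1 executes them, and prefix sums recover the final function. □

The indicators are handled by a second recursion, which uses the monotonicity of the appointment dates.

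**Theorem 8.1 (Fast Evaluation).** *For independent durations, nonnegative rates and $\mathbf A\in\mathcal X_0$, the value $\tilde F(\mathbf A)$ can be computed with $O(\mathsf M(N)\log^2N)$ operations.*

*Proof.* Translate $\mathbf A$ so that $A_1=0$. By Lemma 7.1, $W_i(h)=c_ih+W_{i+1}(h)+m_{i+1}\mathrm Ep_i$. Hence

$$W_1(0)=m_1h+\sum_{i=1}^nm_{i+1}\,\mathrm Ep_i-\sum_{s=0}^{h-1}\big(c_1+\mathrm E\Psi_2(s+p_1)\big).$$

Once $\Psi_2$ is known on $[0,h+\bar p_1]$, one convolution gives this value.

Let the task $(i,j,[a,b])$, for $2\le i<j\le n+1$, be to compute $\Psi_i$ on $[a,b]$ from $\Psi_j$ on $[a,b+P(i,j)]$. Call $b-a+1+P(i,j)$ its *size*. We have $A_i\le\dots\le A_{j-1}$, and we split $[a,b]$ into three parts.

- For $s<A_i$, the value is zero.
- For $s\ge A_{j-1}$, every indicator in (8) on which the computation depends equals one, because the durations are nonnegative. Lemma 8.2 gives these values.
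- The rest is an interval $[a',b']\subseteq[A_i,A_{j-1}-1]$, which is empty if $j=i+1$. If it is nonempty, put $k=\lfloor(i+j)/2\rfloor$. Solve the task $(k,j,[a',b'+P(i,k)])$ and then the task $(i,k,[a',b'])$.

We start with $(2,n+1,[0,h+\bar p_1])$, which has size $O(N)$. Each of the two subtasks of a task has size at most $A_{j-1}-A_i+P(i,j)$. The tasks at one depth have disjoint index ranges $\{i,\dots,j-1\}$. So the sizes at the next depth sum to at most $2(h+N)=O(N)$. By Lemma 8.2 each depth costs $O(\mathsf M(N)\log N)$ operations, and there are $O(\log n)$ depths. □

Under (1), Theorem 8.1 evaluates $F$ itself. The corresponding bound in [3, Theorem 7.2] is $O(n^2\bar p_{\max}^2)$.

## 9. Algorithms.

We can now prove the two main results. Both hold with or without a due date, and optimality is among all feasible real appointment vectors. In the first, as in [3, Theorem 7.1], the distribution is accessed only through an oracle that returns $F$ at integer vectors.

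**Theorem 9.1 (Any Joint Distribution).** *Suppose that the durations are bounded nonnegative integers and that $u_{i+1}\le u_i+o_i$ for $1\le i<n$. This holds in particular for α-monotone rates. Then an optimal appointment vector, which is integer, can be found deterministically with $O(n^2\log(nh))$ expected cost evaluations and $O(n^3\log^3(nh))$ other operations.*

*Proof.* For α-monotone rates, $u_{i+1}\le u_{i+1}+\alpha_{i+1}\le u_i+\alpha_i\le u_i+o_i$. By Lemma 4.1, $F$ is L-convex on $\mathcal X_0$. Apply Theorem 6.1 with $q=n+1$, translating each query and the output so that its first coordinate is zero. The output is optimal by Lemma 4.2. □

**Theorem 9.2 (Independent Durations).** *Suppose that the durations are independent integers between $0$ and $\bar p_{\max}$, and that the rates are arbitrary nonnegative numbers. Then an optimal appointment vector, which is integer, can be found deterministically with*

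$$O\big(n^2\,\mathsf M(N)\log^3N\big)=O\big(n^3\bar p_{\max}\log^5(n\bar p_{\max})\big)$$

*operations. For rational data, all numbers used have length polynomial in that of the input.*

*Proof.* By Proposition 7.1 and Theorem 6.1, we find a minimizer $\mathbf A$ of $\tilde F$ on $\mathcal X_0$, with $A_1=0$, using $O(n^2\log N)$ evaluations and $O(n^3\log^3N)$ other operations. By Theorem 8.1 this is within the stated bound.

Next compute the thresholds $\mathbf B$ of this vector. Since $\Psi_i(s)=m_i$ for $s\ge h$, one convolution per job gives all $\Delta W_i$ and $\Psi_i$ on $[0,h]$. This costs $O(n\,\mathsf M(N))$ operations. The vector $\mathbf B$ is feasible. Let $\mathbf A^*\in\mathcal X_0$ be the optimal vector of Lemma 4.2. Proposition 7.1 gives

$$F(\mathbf B)\le\tilde F(\mathbf A)\le\tilde F(\mathbf A^*)\le F(\mathbf A^*),$$

so $\mathbf B$ is optimal.

For rational data, the function values and the coefficients of $Q$ and $X$ in §8 have denominators dividing the product of all input denominators. Their absolute values are $O(1+\sum_i|c_i|)$. The same holds for $Y=\zeta^kQ'-XQ$, where $Q'$ is the polynomial after the instructions. Each evaluation therefore uses numbers of polynomial length, and Theorem 6.1 covers the rest. □

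**Remark 9.1.** Begen and Queyranne [3, §9] model no-shows, and emergencies that arrive while the processor is busy, by changing the duration distributions. Theorem 9.1 applies to the changed distributions, and so does Theorem 9.2 when the changed durations are independent.

## 10. Future work and conclusion.

We have shown that an L-convex function on an explicitly given domain of width $h$ can be minimized exactly with $O(n^2\log(nh))$ evaluations and nearly cubic additional work, whatever its values. This bound applies to appointment scheduling with any joint distribution of bounded integer durations under condition (1). For independent durations the condition can be dropped, and the total work is $\tilde O(n^3\bar p_{\max})$ arithmetic operations.

We have not proved a matching lower bound. For independent durations, each cut is computed from up to $n+1$ evaluations at neighboring vectors, and sharing work among them might reduce the running time further. The constants in §§5–6 were chosen to keep the proofs short, and we have not tested the method computationally.
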